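# A BREGMAN PROJECTION ALGORITHM FOR SPLIT VARIATIONAL INEQUALITY PROBLEMS INVOLVING UNBOUNDED LINEAR OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable split variational inequality problems in real Hilbert spaces. The two cost operators are continuous and pseudomonotone, and the linear operator $A$ is closed and densely defined but may be unbounded. We introduce a Bregman projection algorithm that uses $A$ only through the restrictions of $A^*$ to increasing closed subspaces whose union is a core of $A^*$. Its iterates converge strongly to a solution and to its image under $A$. With a second choice of parameters, the algorithm converges strongly to the solution nearest to the starting point in the Bregman distance, provided that this solution exists and a safeguard parameter is large enough. The safeguard can be omitted if $A$ or the second constraint set is bounded. For given $A$ and constraint sets $C$ and $Q$, we prove that one deterministic method can approximate the nearest solution for all such cost operators if and only if $C\cap A^{-1}(Q)$ is closed. We also prove that deterministic methods which evaluate only $A$, and not its adjoint, can be made to fail even for compact $A$.

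**Keywords.** Bregman projection; Closed linear operator; Pseudomonotone operator; Split variational inequality problem; Strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem, which goes back to Stampacchia [1], asks for a point $x\in C$ with
$$\langle Fx,z-x\rangle\ge 0,\quad\forall z\in C.$$
We write $S(C,F)$ for the set of such points.

Censor, Gibali and Reich [2] combined this problem with the split feasibility problem of Censor and Elfving [3]. The data are nonempty closed convex sets $C$ and $Q$ in real Hilbert spaces $H_1$ and $H_2$, cost operators $F_i:H_i\to H_i$, and a linear operator $A:\operatorname{dom}A\subset H_1\to H_2$. The split variational inequality problem (SVI) consists in finding a point of
$$\Gamma:=\{x\in S(C,F_1)\cap\operatorname{dom}A:\ Ax\in S(Q,F_2)\}.\tag{1.1}$$
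Its feasible set is
$$\Omega:=\{x\in C\cap\operatorname{dom}A:\ Ax\in Q\}.\tag{1.2}$$

For bounded $A$ and inverse strongly monotone cost operators, the CQ algorithm of Byrne [4] was extended in [2] to the weakly convergent scheme
$$x_{n+1}=P_C(I-\lambda F_1)\big(x_n+\tau A^*(P_Q(I-\lambda F_2)-I)Ax_n\big).\tag{1.3}$$
Later work obtained strong convergence and relaxed the conditions on the cost operators. Pseudomonotone Lipschitz operators were treated in [5, 6], non-Lipschitz ones in [7], and quasimonotone ones in [8]. See also [9] for split inclusions and [10] for Bregman projections in split feasibility problems.

The result closest to ours is due to Liu and Cho [11, Theorem 3.1]. They assume that $A$ is bounded, that $\Gamma\ne\emptyset$, and that each $F_i$ is pseudomonotone and uniformly continuous, with $\|F_i(\cdot)\|$ sequentially weakly lower semicontinuous. Their Bregman distances come from strongly convex functions that are bounded and uniformly Fréchet differentiable on bounded sets. Their theorem states that a Halpern–Tseng iteration with line searches converges strongly to the Bregman projection of the starting point onto $\Gamma$.

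To our knowledge, all available convergence theorems for the SVI require the linear operator to be bounded. This excludes differential operators acting in $L^2$. For unbounded $A$, the applications of $A$ and $A^*$ in (1.3) may be undefined, and $\Gamma$ need not be closed. One can restore boundedness by giving $\operatorname{dom}A$ the graph norm; compare [12] for convex minimization. However, every step then requires the inverse of $I+A^*A$, and the notion of nearest solution changes.

In this paper we remove the boundedness of $A$, and we determine how far the conclusion of [11] extends. The main features of our results are as follows.

(i) Let $A$ be closed and densely defined, let $F_1,F_2$ be continuous and pseudomonotone, and let $\Gamma\ne\emptyset$. Given $A^*$ on a suitable core, our algorithm converges strongly to a solution and to its image, without inverting $I+A^*A$ (Theorem 3.1).

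(ii) If the nearest solution exists and a safeguard parameter is large enough, the algorithm with decreasing weights converges strongly to that solution (Theorem 3.2). For bounded $A$, neither the safeguard nor $\|A\|$ is needed. Thus the conclusion of [11] is obtained, by a different algorithm, under weaker hypotheses.

(iii) Fix a closed densely defined $A$ and sets $C,Q$ with $\Omega\neq\emptyset$. A deterministic method that approximates the nearest solution for all such cost operators exists if and only if $\Omega$ is closed (Theorem 4.1). So closedness of $\Omega$ is the exact replacement for boundedness of $A$.

(iv) In separable spaces, the algorithm can be run with evaluations of $A^*$ alone. In contrast, no deterministic method that uses evaluations of $A$ alone solves all solvable problems with compact $A$ (Theorem 4.2).

Several ingredients are borrowed. The reformulation on the graph of $A$ appears in [2]. The use of two half-spaces is due to Haugazeau [13], and its Bregman form to Bauschke and Combettes [14]. Testing $Ax=y$ against a subspace is the idea of the dual least-squares method [15, Section 3.3], and penalizing $Ax$ is that of the Tikhonov–Morozov method [16]. Our cuts come from an inner loop, as in Konnov's combined relaxation methods [17], with normalized steps as in [18]. The perturbation in Lemma 3.1(iii) adapts an argument used in [19] and [11]. The negative results use resisting oracles [20] and local smoothing [21]. Theorem 4.2 is related to Seidman's example [22] of divergence for the least-squares projection method.

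Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 gives the necessity results and an example, and Section 5 concludes.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The metric projection onto a closed convex set $C$ is $P_C$, and $[p,q]$ is the segment joining $p$ and $q$. An operator $F:H\to H$ is called

(i) *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in H$;

(ii) *firmly nonexpansive* if $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2$ for all $x,y\in H$.

Let $f:H\to\mathbb R$ be continuous, Gâteaux differentiable and $\sigma$-strongly convex. Its Bregman distance satisfies
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac\sigma2\|x-y\|^2.\tag{2.1}$$
The function $D_f(\cdot,y)$ is weakly lower semicontinuous. On a nonempty convex set $S$ it has at most one minimizer, denoted by $\Pi^f_S(y)$. The minimizer exists if $S$ is closed.

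A linear operator $A$ is *closed* if its graph $\operatorname{gr}A$ is closed. The graph is then also weakly closed. A subspace of $\operatorname{dom}A$ is a *core* of $A$ if it is dense in $\operatorname{dom}A$ for the norm $(\|x\|^2+\|Ax\|^2)^{1/2}$.

**Lemma 2.1.** [23] *Let $C$ be nonempty, closed and convex, and let $F$ be continuous and pseudomonotone. A point $x\in C$ lies in $S(C,F)$ if and only if $\langle Fz,z-x\rangle\ge0$ for all $z\in C$. In particular, $S(C,F)$ is closed and convex.*

**Lemma 2.2.** [24] *Let $A$ be closed and densely defined. Then $A^*$ is closed and densely defined, and the following hold.*

(i) *$(x,y)\in\operatorname{gr}A$ if and only if $\langle x,A^*e\rangle=\langle y,e\rangle$ for all $e$ in a core of $A^*$.*

(ii) *The spectral subspaces of $(AA^*)^{1/2}$ for the intervals $[0,n]$ are increasing closed subspaces contained in $\operatorname{dom}A^*$, and their union is a core of $A^*$.*

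**Lemma 2.3.** [25, Chapters 12 and 16] *Let $h:H\to\mathbb R$ be convex and continuous, and let $\operatorname{prox}_hz$ be the minimizer of $h+\frac12\|\cdot-z\|^2$. Then $z-\operatorname{prox}_hz\in\partial h(\operatorname{prox}_hz)$. The operator $I-\operatorname{prox}_h$ is firmly nonexpansive, and it is the gradient of a convex function with the same minimizers as $h$.*

The next lemma shows that closedness of $\Omega$ amounts to an a priori estimate. Put
$$E_m:=\{x\in\operatorname{dom}A:\|Ax\|\le m\},\qquad M(\Omega):=\sup_{x\in\Omega}\frac{\|Ax\|}{1+\|x\|}.$$

**Lemma 2.4.** *Let $A$ be closed and $\Omega\ne\emptyset$. Then every $E_m$ is closed, and the following are equivalent:*

(i) *$\Omega$ is closed;*

(ii) *$\emptyset\ne U\cap\Omega\subset E_m$ for some open set $U$ and some $m$;*

(iii) *$M(\Omega)<\infty$.*

*If they hold and $F_1,F_2$ are continuous and pseudomonotone, then $\Gamma$ is closed.*

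*Proof.* Suppose that $x_i\to x$ and $\{Ax_i\}$ is bounded. Since $\operatorname{gr}A$ is weakly closed, $x\in\operatorname{dom}A$ and $Ax_i\rightharpoonup Ax$. Closed convex sets are weakly closed, so $E_m$ is closed and (iii) implies (i). By Lemma 2.1, the same observation shows that (iii) implies closedness of $\Gamma$.

If (i) holds, Baire's theorem applied to $\Omega=\bigcup_{m\in\mathbb N}(\Omega\cap E_m)$ gives (ii).

Assume (ii). Take $p\in U\cap\Omega$ and $r>0$ such that $U$ contains the closed ball of radius $r$ about $p$. For $x\in\Omega$, set $t=r/(r+\|x-p\|)$. Then $p+t(x-p)\in U\cap\Omega$, and hence $t\|Ax-Ap\|\le2m$. Therefore $\|Ax\|\le m+2m(1+\|x-p\|/r)$, which gives (iii). □

## 3. The Algorithm and Convergence Analysis

We work under the following conditions.

**Assumption 3.1.**

(A1) $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex.

(A2) $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$ are continuous, Gâteaux differentiable and $\sigma$-strongly convex.

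(A3) $F_1:H_1\to H_1$ and $F_2:H_2\to H_2$ are continuous and pseudomonotone.

(A4) $A$ is closed and densely defined. The closed subspaces $V_1\subset V_2\subset\cdots$ of $H_2$ lie in $\operatorname{dom}A^*$, and their union is a core of $A^*$.

(A5) $\delta_n>0$ and $\delta_n\to0$.

(A6) $\Gamma\ne\emptyset$.

Subspaces as in (A4) always exist by Lemma 2.2(ii). The operator $A^*P_{V_n}$ is closed and everywhere defined, hence bounded. Its adjoint $A_n:=(A^*P_{V_n})^*$ maps $H_1$ into $V_n$, and
$$\langle A_nx,e\rangle=\langle x,A^*e\rangle,\quad\forall x\in H_1,\ e\in V_n.\tag{3.1}$$
If $V_n$ has a finite orthonormal basis $\{e_j\}$, then $A_nx=\sum_j\langle x,A^*e_j\rangle e_j$. If $A$ is bounded, one may take $V_n=H_2$, and then $A_n=A$.

We first define the operators that replace the line searches. For a pair $(C,F)$, put $Gw=Fw/\|Fw\|$ if $Fw\ne0$, and $Gw=0$ otherwise. Given $x\in H$ and $k\in\mathbb N$, compute
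$$w_0=P_Cx,\qquad w_{j+1}=P_C\big(w_j-k^{-1}Gw_j\big),\quad 0\le j<k.\tag{3.2}$$
Let $s=\max_{0\le j\le k}\|w_j-x\|$, and let $w$ be the first $w_j$ attaining this maximum. Define
$$T_kx:=x+\beta(w-x),\qquad \beta:=\begin{cases}\frac12\big(1-\frac1{ks^2}\big),&ks^2>1,\\0,&\text{otherwise.}\end{cases}\tag{3.3}$$
We write $T^1_k$ and $T^2_k$ for the operators associated with $(C,F_1)$ and $(Q,F_2)$.

For a starting pair $(x_0,y_0)\in H_1\times H_2$ and $\varepsilon\in(0,1]$, put
$$\varphi(x):=D_f(x,x_0),\qquad\psi(y):=D_g(y,y_0),\qquad\Phi_\varepsilon(x,y):=\varphi(x)+\varepsilon\psi(y).$$
The function $\Phi_\varepsilon$ is nonnegative and $\sigma\varepsilon$-strongly convex.

---

**Algorithm 1**

**Step 1.** Choose $(x_0,y_0)\in H_1\times H_2$, numbers $\varepsilon_1,\theta\in(0,1]$, and safeguards $M_n\in(0,\infty]$. Set $W=H_1\times H_2$ and $n=1$.

**Step 2.** Compute the Bregman projection
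$$z=(u,v)=\operatorname*{argmin}_{W}\Phi_{\varepsilon_n}.$$

**Step 3.** Compute
$$a=u-T^1_nu,\qquad b=v-T^2_nv,\qquad c=A_nu-P_{V_n}v,$$
and $r=(\|a\|^2+\|b\|^2+\|c\|^2)^{1/2}$. If $r\le\delta_n$, go to Step 5.

**Step 4.** Put $\xi=(a+A^*c,\ b-c)$, replace $W$ by
$$\{\zeta:\langle\xi,z-\zeta\rangle\ge r^2\}\cap\{\zeta:\langle\nabla\Phi_{\varepsilon_n}(z),\zeta-z\rangle\ge0\},\tag{3.4}$$
and go to Step 2.

**Step 5.** Put $(u_n,v_n)=z$. Call $n$ *accepted* if
$$\|v_n\|\le M_n(1+\|u_n\|).\tag{3.5}$$
If $n$ is accepted, set $(x_n,y_n)=(u_n,v_n)$ and $\varepsilon_{n+1}=\theta\varepsilon_n$. Otherwise, set $(x_n,y_n)=(x_{n-1},y_{n-1})$ and $\varepsilon_{n+1}=\varepsilon_n$. Increase $n$ by one and go to Step 2.

---

**Remark 3.1.** The set $W$ is always described by at most two linear inequalities. The vector $A^*c$ is defined because $c\in V_n$. The iterates need not belong to $\operatorname{dom}A$.

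We begin with the properties of $T_k$.

**Lemma 3.1.** *Let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$ be continuous and pseudomonotone. Then:*

(i) *$\langle x-T_kx,x-p\rangle\ge\|x-T_kx\|^2$ for all $p\in S(C,F)$;*

(ii) *$\operatorname{dist}(x,C)\le s\le2\|x-T_kx\|+k^{-1/2}$;*

(iii) *if $k_i\to\infty$, $x_i\rightharpoonup\bar x$ and $x_i-T_{k_i}x_i\to0$, then $\bar x\in S(C,F)$.*

*Proof.* Let $z\in C$. Nonexpansiveness of $P_C$ gives $\|w_0-z\|\le\|x-z\|$ and
$$\|w_{l+1}-z\|^2\le\|w_l-z\|^2-\tfrac2k\langle Gw_l,w_l-z\rangle+\tfrac1{k^2}.$$
Summing, we obtain
$$\|w_j-z\|^2+\frac2k\sum_{l<j}\langle Gw_l,w_l-z\rangle\le\|x-z\|^2+\frac1k,\quad0\le j\le k.\tag{3.6}$$

(i) We may assume that $ks^2>1$. Pseudomonotonicity gives $\langle Gw_l,w_l-p\rangle\ge0$ for all $l$, so (3.6) yields $\|w-p\|^2\le\|x-p\|^2+1/k$. Expanding the left side, we find
$$\langle x-w,x-p\rangle\ge\tfrac12(s^2-1/k)=\beta s^2.$$
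Multiplication by $\beta$ proves (i).

(ii) The first inequality holds because $w_0\in C$. The second is clear if $ks^2\le1$. Otherwise, $2\|x-T_kx\|=s-1/(ks)\ge s-k^{-1/2}$.

(iii) Let $s_i$ be the value of $s$ for $(x_i,k_i)$. By (ii), $s_i\to0$ and $\bar x\in C$. Fix $z\in C$. We use (3.6) with $j=k$, together with
$$\|x-z\|^2-\|w_k-z\|^2\le2\langle x-w_k,x-z\rangle\le2s\|x-z\|.$$
It follows that one of the points (3.2) generated from $x_i$, say $\tilde w_i$, satisfies
$$\langle G\tilde w_i,\tilde w_i-z\rangle\le t_i:=s_i\|x_i-z\|+\frac1{2k_i}.$$
Here $t_i\to0$ and $\tilde w_i\rightharpoonup\bar x$.

Put $z_i=z+t_iG\tilde w_i$. Then $\langle F\tilde w_i,z_i-\tilde w_i\rangle\ge0$, and this also holds when $F\tilde w_i=0$. Pseudomonotonicity gives $\langle Fz_i,z_i-\tilde w_i\rangle\ge0$. Since $z_i\to z$ and $Fz_i\to Fz$ strongly, we obtain $\langle Fz,z-\bar x\rangle\ge0$. Lemma 2.1 now shows that $\bar x\in S(C,F)$. □

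Although $\Gamma$ need not be closed, the set
$$K:=\{(x,Ax):x\in\Gamma\}=\big(S(C,F_1)\times S(Q,F_2)\big)\cap\operatorname{gr}A$$
is nonempty, closed and convex. Hence $\Phi_\varepsilon$ has a unique minimizer $(x^\varepsilon,Ax^\varepsilon)$ on $K$. Equivalently,
$$x^\varepsilon=\operatorname*{argmin}_{x\in\Gamma}\{D_f(x,x_0)+\varepsilon D_g(Ax,y_0)\}.\tag{3.7}$$

**Lemma 3.2.** *Under Assumption 3.1, the inclusion $K\subset W$ holds throughout Algorithm 1, and Step 4 is executed finitely many times for each $n$. Moreover,*
$$\varphi(u_n)+\varepsilon_n\psi(v_n)\le\varphi(p)+\varepsilon_n\psi(Ap),\quad\forall p\in\Gamma,\ n\in\mathbb N.\tag{3.8}$$

*Proof.* Initially $K\subset W$. Suppose that this holds on entering Step 2. Then $z$ is well defined, and its optimality condition shows that the second set in (3.4) contains $K$.

Let $\zeta=(p,Ap)\in K$. Since $c\in V_n$, formula (3.1) gives
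$$\langle A^*c,u-p\rangle-\langle c,v-Ap\rangle=\langle A^*c,u\rangle-\langle c,v\rangle=\langle c,A_nu-P_{V_n}v\rangle=\|c\|^2.$$
By Lemma 3.1(i),
$$\langle\xi,z-\zeta\rangle=\langle a,u-p\rangle+\langle b,v-Ap\rangle+\|c\|^2\ge r^2.$$
So the first set in (3.4) also contains $K$. By induction, $K\subset W$ at all times. Every point computed in Step 2 therefore satisfies
$$0\le\Phi_{\varepsilon_n}(z)\le\min_K\Phi_{\varepsilon_n}.\tag{3.9}$$

Now fix $n$. Suppose that Step 4 is executed at $z$, and let $z^+$ be the next point computed in Step 2. We have $r>\delta_n$ and
$$\|\xi\|\le(\|a\|^2+\|b\|^2)^{1/2}+(1+\|A_n\|^2)^{1/2}\|c\|\le(2+\|A_n\|^2)^{1/2}\,r.$$
The first inequality in (3.4) gives $r^2\le\|\xi\|\|z-z^+\|$. The second one and strong convexity then give
$$\Phi_{\varepsilon_n}(z^+)-\Phi_{\varepsilon_n}(z)\ge\frac{\sigma\varepsilon_n}2\|z^+-z\|^2\ge\frac{\sigma\varepsilon_n\delta_n^2}{2(2+\|A_n\|^2)}.$$
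By (3.9), this can happen only finitely many times. Hence Step 5 is reached, and (3.8) follows from (3.9). □

**Lemma 3.3.** *Let Assumption 3.1 hold.*

(i) *The limit of every weakly convergent subsequence of $\{(u_n,v_n)\}$ belongs to $K$.*

(ii) *If $\varepsilon_n=\varepsilon$ for all large $n$, then $(u_n,v_n)\to(x^\varepsilon,Ax^\varepsilon)$.*

*Proof.* (i) Let $(u_{n_i},v_{n_i})\rightharpoonup(x,y)$. The test in Step 3 and Lemma 3.1(iii) give $x\in S(C,F_1)$ and $y\in S(Q,F_2)$. For $e\in V_j$ and $n\ge j$,
$$|\langle u_n,A^*e\rangle-\langle v_n,e\rangle|=|\langle A_nu_n-P_{V_n}v_n,e\rangle|\le\delta_n\|e\|.$$
Thus $\langle x,A^*e\rangle=\langle y,e\rangle$ for all $e$ in a core of $A^*$. By Lemma 2.2(i), $(x,y)\in\operatorname{gr}A$.

(ii) Write $z_n=(u_n,v_n)$ and $\hat z=(x^\varepsilon,Ax^\varepsilon)$. By (3.8), $\Phi_\varepsilon(z_n)\le\Phi_\varepsilon(\hat z)$ for large $n$, so $\{z_n\}$ is bounded. By (i) and weak lower semicontinuity, every weak subsequential limit minimizes $\Phi_\varepsilon$ on $K$. Hence $z_n\rightharpoonup\hat z$. Finally, for large $n$,
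$$\frac{\sigma\varepsilon}2\|z_n-\hat z\|^2\le\Phi_\varepsilon(z_n)-\Phi_\varepsilon(\hat z)-\langle\nabla\Phi_\varepsilon(\hat z),z_n-\hat z\rangle\le-\langle\nabla\Phi_\varepsilon(\hat z),z_n-\hat z\rangle,$$
and the right side tends to zero. □

Our first theorem needs nothing beyond Assumption 3.1.

**Theorem 3.1.** *Let Assumption 3.1 hold, and run Algorithm 1 with $\varepsilon_1=\varepsilon\in(0,1]$, $\theta=1$ and $M_n\equiv\infty$. Then*
$$x_n\to x^\varepsilon\in\Gamma\qquad\text{and}\qquad y_n\to Ax^\varepsilon.$$
*Moreover, $x^\varepsilon\to\Pi^f_{\overline\Gamma}(x_0)$ as $\varepsilon\downarrow0$.*

*Proof.* Every index is accepted and $\varepsilon_n\equiv\varepsilon$. So the first assertion is Lemma 3.3(ii).

Let $\bar x=\Pi^f_{\overline\Gamma}(x_0)$. For every $p\in\Gamma$ we have $\varphi(x^\varepsilon)\le\varphi(p)+\varepsilon\psi(Ap)$. Since $\varphi$ is continuous,
$$\limsup_{\varepsilon\downarrow0}\varphi(x^\varepsilon)\le\inf_\Gamma\varphi=\varphi(\bar x).$$
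Optimality of $\bar x$ and strong convexity give $\frac\sigma2\|x^\varepsilon-\bar x\|^2\le\varphi(x^\varepsilon)-\varphi(\bar x)$. This proves the second assertion. □

We next obtain the limit of [11] in a single run. Put
$$M_*:=\sup_{0<\varepsilon\le1}\frac{\|Ax^\varepsilon\|}{1+\|x^\varepsilon\|}\le M(\Omega).$$

**Theorem 3.2.** *Let Assumption 3.1 hold, and suppose that $\hat x=\Pi^f_\Gamma(x_0)$ exists, as it does whenever $\Omega$ is closed. Then $M_*<\infty$. Run Algorithm 1 with $\theta\in(0,1)$ in one of the following situations:*

(a) *$\{M_n\}$ is bounded and $\liminf_nM_n>M_*$;*

(b) *$Q$ is bounded and $M_n\equiv\infty$;*

(c) *$A$ is bounded, $V_n\equiv H_2$ and $M_n\equiv\infty$.*

*Then $x_n\to\hat x$ and $y_n\rightharpoonup A\hat x$. In cases* (b) *and* (c), *$\Omega$ is automatically closed.*

*Proof.* In cases (b) and (c) we have $M(\Omega)<\infty$. The statements about closedness of $\Omega$ and existence of $\hat x$ thus follow from Lemma 2.4.

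By the definitions of $x^\varepsilon$ and $\hat x$,
$$\varphi(x^\varepsilon)+\varepsilon\psi(Ax^\varepsilon)\le\varphi(\hat x)+\varepsilon\psi(A\hat x)\le\varphi(x^\varepsilon)+\varepsilon\psi(A\hat x).$$
Hence $\psi(Ax^\varepsilon)\le\psi(A\hat x)$, and (2.1) gives $M_*<\infty$.

We claim that the set $\mathcal N$ of accepted indices is infinite. Only case (a) needs an argument. If $\mathcal N$ were finite, $\varepsilon_n$ would eventually equal some $\varepsilon>0$. Lemma 3.3(ii) would then give
$$\lim_n\frac{\|v_n\|}{1+\|u_n\|}=\frac{\|Ax^\varepsilon\|}{1+\|x^\varepsilon\|}\le M_*<\liminf_nM_n.$$
So all large $n$ would be accepted, a contradiction. The claim follows, and consequently $\varepsilon_n\to0$.

By (3.8),
$$\varphi(u_n)\le\varphi(\hat x)+\varepsilon_n\psi(A\hat x),\tag{3.10}$$
so $\{u_n\}$ is bounded. The sequence $\{v_n\}_{n\in\mathcal N}$ is bounded as well. In case (a), this follows from (3.5). In case (b), Lemma 3.1(ii) gives $\operatorname{dist}(v_n,Q)\le2\delta_n+n^{-1/2}$. In case (c), Step 3 gives $\|Au_n-v_n\|\le\delta_n$.

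By Lemma 3.3(i), every weak subsequential limit of $\{(u_n,v_n)\}_{n\in\mathcal N}$ has the form $(x,Ax)$ with $x\in\Gamma$. By (3.10), $\varphi(x)\le\varphi(\hat x)$, and so $x=\hat x$. Therefore $(u_n,v_n)\rightharpoonup(\hat x,A\hat x)$ along $\mathcal N$. Strong convexity and (3.10) now give
$$\frac\sigma2\|u_n-\hat x\|^2\le\varepsilon_n\psi(A\hat x)-\langle\nabla\varphi(\hat x),u_n-\hat x\rangle\to0\quad\text{along }\mathcal N.$$
For large $n$, the pair $(x_n,y_n)$ is the most recently accepted one. This finishes the proof. □

**Remark 3.2.** Case (c) covers every problem admitted in [11, Theorem 3.1]. It does not use uniform continuity of $F_i$, weak lower semicontinuity of $\|F_i(\cdot)\|$, or uniform Fréchet differentiability of $f$ and $g$.

If $A$ is bounded and $H_2$ is separable, one may instead take finite-dimensional $V_n$ with dense union and $M_n=1+\|A_n\|$. Then $M_n\to1+\|A\|>M_*$, so case (a) applies. With this choice, $A$ itself is never evaluated.

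**Remark 3.3.** Both theorems also apply to some operators that are not closable. Let $B$ be a closed densely defined operator from $H_1$ to a Hilbert space $H_3$. Suppose that $\operatorname{dom}A=\operatorname{dom}B$ and $\|Ax\|\le L(\|x\|+\|Bx\|)$ for some $L$. Then $x\mapsto(Ax,Bx)$ is closed. Using this operator, the set $Q\times H_3$ and the cost operator $(y,w)\mapsto(F_2y,0)$ preserves (A3) and leaves $\Gamma$ and $\Omega$ unchanged. An instance is $Ax=x(0)$ and $Bx=x'$ on the Sobolev space $W^{1,2}(0,1)\subset L^2(0,1)$.

## 4. Counterexamples and an Example

If $\Omega$ is closed, the safeguard $M_n\equiv M(\Omega)+1$ works for all cost operators. We now show that, if $\Omega$ is not closed, no deterministic algorithm finds the nearest solution for all cost operators.

Fix $A,C,Q,f$ and $x_0$. A *method* is a deterministic rule that may depend on these data in any way. In round $j=1,2,\dots$, it chooses $(z_j,z_j')\in H_1\times H_2$, receives $(F_1z_j,F_2z_j')$, and produces an output $x_j\in H_1$. Its choices depend on $F_1$ and $F_2$ only through the answers received so far. There is no restriction on memory or arithmetic. A deterministic algorithm that uses finitely many evaluations per iteration becomes a method when its current iterate is repeated as the output between updates.

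**Lemma 4.1.** *Let $A$ be closed, let $\Omega$ be nonempty and not closed, and let $F_2=0$. Let $p\in\Omega$, let $B_0$ be a closed ball of positive radius centered in $\Omega$, and let $O\subset H_1$. For every method, there exist $q\in B_0$ and a firmly nonexpansive gradient operator $F_1$ such that one of the following holds:*

(a) *$\Gamma=[p,q]$, and $x_j\notin O$ for all large $j$;*

(b) *$\Gamma=\{p\}$, and $x_j\in O$ for infinitely many $j$.*

*Proof.* We describe a family of operators and then select one of them while the method runs.

*The operators.* For a closed ball $B$, put $[p,B]:=\bigcup_{q\in B}[p,q]$. This set is convex and weakly compact. We shall choose closed balls $B_0\supset B_1\supset\cdots$ with centers in $\Omega$ and positive radii tending to zero, and numbers $1=\gamma_1\ge\gamma_2\ge\cdots>0$. Let $q\in C$ be the common point of the balls. Define
$$h_j(x)=\max_{1\le i\le j}\gamma_i\operatorname{dist}^2(x,[p,B_i]),\qquad h=\sup_jh_j,\qquad F_1=I-\operatorname{prox}_h.$$
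The function $h$ is convex and satisfies $0\le h\le\|\cdot-p\|^2$, so it is continuous. Its zero set is $\bigcap_j[p,B_j]=[p,q]\subset C$. By Lemma 2.3, $F_1$ is firmly nonexpansive and is the gradient of a convex function whose set of minimizers is $[p,q]$. Consequently,
$$S(C,F_1)=[p,q],\qquad\Gamma=[p,q]\cap\Omega.\tag{4.1}$$

*One round.* At the start of round $j$, the balls up to $B_{j-1}$, the numbers up to $\gamma_j$, and the earlier answers are fixed. Hence the query $z_j$ is fixed. Below we choose $B_j$ so that
$$z_j=p\quad\text{or}\quad z_j\notin[p,B_j].\tag{4.2}$$
Let $\pi_j=\operatorname{prox}_{h_j}z_j$. If $z_j=p$, then $\pi_j=p$.

If $z_j\ne p$, we claim that $h_j(\pi_j)>0$. Otherwise $\pi_j\in[p,B_j]$, so $0\le h_j\le\|\cdot-\pi_j\|^2$ and $\partial h_j(\pi_j)=\{0\}$. Lemma 2.3 then gives $z_j=\pi_j\in[p,B_j]$, contrary to (4.2).

In both cases we can choose $\gamma_{j+1}\in(0,\gamma_j]$ with
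$$\gamma_{j+1}\|\pi_j-p\|^2\le h_j(\pi_j).$$
Whatever the later choices are, we then have $h\ge h_j$ with equality at $\pi_j$. Thus $\operatorname{prox}_hz_j=\pi_j$. The answer $F_1z_j=z_j-\pi_j$ is therefore correct for the final operator.

*The balls.* The set $\Omega$ is not contained in a line. Indeed, it has at least two points because it is not closed. The line through them lies in $\operatorname{dom}A$, and $A$ is continuous on this line, so the line meets $\Omega$ in a closed set.

We group the rounds into phases $l=1,2,\dots$, and put $m_l=l+\|Ap\|$. Let $B$ be the current ball at the start of phase $l$. By Lemma 2.4, the open set $\operatorname{int}B\setminus E_{m_l}$ contains a point $a\in\Omega$. We have $a\ne p$ because $p\in E_{m_l}$. Take $a'\in\Omega$ outside the line through $p$ and $a$. Let $I_l$ be a nondegenerate closed initial segment of $[a,a']$ with
$$I_l\subset\Omega\cap(\operatorname{int}B\setminus E_{m_l}).$$
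The sets $[p,q']\setminus\{p\}$, for $q'\in I_l$, are pairwise disjoint.

In each round $j$ of phase $l$, the set $I_l\cap\operatorname{int}B_{j-1}$ is infinite. In the first round of the phase it equals $I_l$, and afterwards the center of $B_{j-1}$ lies on $I_l$. We can therefore choose $q_j$ in this set with $z_j\notin[p,q_j]\setminus\{p\}$. Let $B_j$ be centered at $q_j$, with a positive radius at most $2^{-j}$. Take the radius so small that (4.2) holds and $B_j\subset B_{j-1}\setminus E_{m_l}$. The phase ends after the first of its rounds in which $x_j\in O$.

**Case 1.** Some phase $l$ never ends. Then $q=\lim_jq_j\in I_l\subset\Omega$, and (4.1) gives (a).

**Case 2.** Every phase ends. Then $q\notin E_{m_l}$ for all $l$, so $q\notin\operatorname{dom}A$. Since $p\in\operatorname{dom}A$, the segment $[p,q]$ meets $\operatorname{dom}A$ only at $p$. Now (4.1) gives (b). □

**Theorem 4.1.** *Let $C,Q,f$ be as in* (A1) *and* (A2). *Let $A$ be closed and densely defined, let $\Omega\ne\emptyset$, and let $x_0\in H_1$. The following are equivalent.*

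(i) *$\Omega$ is closed.*

(ii) *Some method converges strongly to $\Pi^f_\Gamma(x_0)$ for all continuous pseudomonotone $F_1,F_2$ for which this point exists.*

(iii) *Some method converges weakly to $\Pi^f_\Gamma(x_0)$ whenever $F_1$ is a firmly nonexpansive gradient operator, $F_2=0$, and $\Gamma$ is a point or a closed segment.*

*Moreover, suppose that $\Omega$ is not closed, $x_0\in\overline\Omega$ and $\kappa\ge1$. Then no method converges weakly, on every problem in* (iii), *to a point $x\in\Gamma$ with*
$$D_f(x,x_0)\le\kappa\min_{p\in\Gamma}D_f(p,x_0).\tag{4.3}$$

*Proof.* Assume (i). Take $V_n$ from Lemma 2.2(ii), $g=\frac\sigma2\|\cdot\|^2$, $\theta=\frac12$ and $M_n\equiv M(\Omega)+1$. These choices do not depend on $F_1,F_2$, and Theorem 3.2(a) gives (ii). Clearly (ii) implies (iii).

We prove the two remaining assertions together. Suppose that $\Omega$ is not closed, and that either $\kappa=1$, or $\kappa\ge1$ and $x_0\in\overline\Omega$. Assume that some method converges weakly, on every problem in (iii), to a solution satisfying (4.3).

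Let $q_*=\Pi^f_{\overline\Omega}(x_0)$. In both situations, $\kappa\varphi(q_*)=\varphi(q_*)$. Choose $p\in\Omega\setminus\{q_*\}$ and consider the open set
$$U:=\Big\{q:\ \kappa\varphi(q)<\varphi\Big(\frac{p+q}2\Big)\Big\}.$$
It contains $q_*$, because $q_*$ is the unique minimizer of $\varphi$ on $\overline\Omega$. It does not contain $p$. Choose $q_0\in U\cap\Omega$ and put $e=q_0-p\neq0$. Let $B_0\subset U$ be a closed ball about $q_0$ with positive radius less than $\|e\|/2$, and let
$$O:=\{x:\langle x-p,e\rangle>\|e\|^2/4\}.$$
Then $p\notin\overline O$, while $p+t(q-p)\in O$ for all $q\in B_0$ and $t\in[\frac12,1]$. Apply Lemma 4.1.

In case (b), infinitely many outputs lie in the half-space $O$. They cannot converge weakly to the only solution $p$.

In case (a), the weak limit $x\in[p,q]$ lies outside $O$, since the complement of $O$ is weakly closed. Hence the midpoint $(p+q)/2$ lies in $[x,q]$. By convexity and (4.3),
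$$\varphi\Big(\frac{p+q}2\Big)\le\max\{\varphi(x),\varphi(q)\}\le\kappa\varphi(q).$$
This contradicts $q\in U$. □

Remark 3.2 shows that evaluations of $A$ can be avoided. We now show that the adjoint cannot. A *forward method* is a deterministic rule that, in round $j$, chooses $z_j\in H_1$, receives $Az_j$, and produces an output $x_j$. It has no other information about $A$.

**Theorem 4.2.** *Let $H_1=H_2=\ell_2$, with orthonormal basis $b_0,b_1,\dots$. Let $C=H_1$, $Q=\{b_0\}$ and $F_1=F_2=0$. For every forward method, there is a compact injective operator $A$ such that $\Gamma$ is a singleton and the outputs do not converge weakly to its element.*

*Proof.* We shall construct an orthonormal basis $e_1,e_2,\dots$ of $H_1$, a tree on $\{0,1,2,\dots\}$ with root $0$, and numbers $t_i$. Each vertex $i\ge1$ will have a parent $\rho(i)<i$, each vertex will have at most two children, and $t_i\ge2^{-\rho(i)}$. Set
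$$Ae_i=\frac{4^{-\rho(i)}b_{\rho(i)}-4^{-i}b_i}{t_i}.$$
Then $\|Ae_i\|\le2^{1-\rho(i)}$, so $\sum_i\|Ae_i\|\le8$ and $A$ is compact.

Write $x=\sum_{i\ge1}t_i\omega_ie_i$, and let $\omega_0\in\mathbb R$. Comparing coefficients shows that $Ax=\omega_0b_0$ if and only if
$$\omega_k=\sum_{i:\ \rho(i)=k}\omega_i,\quad\forall k\ge0.\tag{4.4}$$
Suppose that the tree has exactly one infinite branch $\mathcal B$ starting at the root. By König's lemma, every vertex outside $\mathcal B$ has finitely many descendants. Induction from the leaves shows that (4.4) forces $\omega_i=0$ outside $\mathcal B$, and then $\omega_i=\omega_0$ on $\mathcal B$. Thus $A$ is injective. If $\sum_{i\in\mathcal B\setminus\{0\}}t_i^2<\infty$, then
$$\Gamma=\{x^*\},\qquad x^*=\sum_{i\in\mathcal B\setminus\{0\}}t_ie_i.$$

We now make the choices. In round $j$, after seeing $z_j$, extend the orthonormal system by two vectors $e_{2j-1},e_{2j}$ so that its span contains $z_j$ and $b_{j-1}$. The resulting infinite system is a basis. Once $\rho$ and $t$ are fixed at the two new vertices, the answer $Az_j$ is determined.

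Group the rounds into phases $l=1,2,\dots$. Let $k_l$ be the first vertex created in phase $l$, and let $k_0=0$. Put $\rho(k_l)=k_{l-1}$, and put $\rho(i)=i-1$ for all other vertices of that phase. Put $t_{k_l+1}=l+1$, and $t_i=2^{-\rho(i)}$ for all other vertices of that phase. Phase $l$ ends after the first of its rounds in which $\|x_j\|>l$.

If some phase $l$ never ends, the only infinite branch is $0,k_1,\dots,k_l,k_l+1,k_l+2,\dots$. Then $x^*$ exists and $\|x^*\|\ge l+1$, whereas $\|x_j\|\le l$ for all large $j$.

If every phase ends, the only infinite branch is $0,k_1,k_2,\dots$. Along it, $t_{k_l}=2^{-k_{l-1}}$, so $x^*$ exists, whereas $\{x_j\}$ is unbounded.

In neither case does $x_j$ converge weakly to $x^*$. □

**Example 4.1.** Let $H_1=H_2=L^2(0,1)$ and $Ax=x'$ on $W^{1,2}(0,1)$. Then $A^*e=-e'$ on $W^{1,2}_0(0,1)$. The spaces $V_n=\operatorname{span}\{\sin j\pi t:1\le j\le n\}$ satisfy (A4), and
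$$(A_nx)(t)=-2\pi\sum_{j=1}^nj\Big(\int_0^1x(s)\cos j\pi s\,ds\Big)\sin j\pi t.$$
Let $F_1,F_2$ satisfy (A3), with $\Gamma\ne\emptyset$.

(i) If $Q=\{y:|y|\le1\text{ a.e.}\}$, Theorem 3.2(b) gives the nearest solution for every closed convex $C$, with no safeguard.

(ii) Let $C=\{x\in W^{2,2}(0,1):\|x''\|\le1\}$ and $Q=H_2$. Then $A$, $C$ and $Q$ are all unbounded. The interpolation inequality $\|x'\|\le L(\|x\|+\|x''\|)$, with an absolute constant $L$, gives $M(\Omega)\le L$. Theorem 3.2(a) applies with $M_n\equiv L+1$.

(iii) Let $C=H_1$ and $Q=\{y:y\ge0\text{ a.e.}\}$. Nondecreasing ramp functions converge in $L^2$ to a step function, so $\Omega$ is not closed. Theorem 3.1 still approximates a solution and its derivative in norm. By Theorem 4.1, no method finds the nearest solution for all cost operators.

## 5. Conclusion

We proved strong convergence of a Bregman projection algorithm for solvable SVIs with continuous pseudomonotone cost operators and a closed densely defined linear operator. Within this class, one deterministic method can approximate the nearest solution for all cost operators exactly when the feasible set is closed. In separable spaces, evaluations of the adjoint suffice, while evaluations of the operator alone do not.

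The results are qualitative. The inner loops become longer as $n$ grows, and we claim no convergence rate or numerical advantage for bounded operators. The negative results are proved for deterministic methods only.
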